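\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xcolor}
\usepackage{cite}
\usepackage{mdframed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\lon}{\mskip1mu{:}\mskip1mu}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Kin}{\mathcal{K}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\dn}{{\downarrow}}

\title{The Copy Lemma Cannot Derive Kinser's Inequalities
from Rank Inequalities in Fewer Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kaced recast the copy lemma and the Ahlswede--K\"orner lemma as inference
rules acting on a pool of inequalities. Both rules are also sound for
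ranks of subspaces, and we ask what they prove when the starting pool
contains linear rank inequalities. We show that for every $n\ge5$ and every
field, no finite derivation obtains Kinser's $n$-variable inequality from
the set of all linear rank inequalities in $n-1$ variables. Derivations may
use any number of auxiliary variables, copy tuples of any length, and
balance at any step. In particular, Ingleton's inequality and the copy lemma
do not prove all five-variable rank inequalities. For distributions on
finite alphabets the situation is the opposite: if all iterated copies of a
distribution satisfy Ingleton's inequality, then the distribution satisfies
all of Kinser's inequalities.
\end{abstract}

\section{Introduction}

Non-Shannon-type information inequalities are usually proven either with the
copy lemma \cite{ZY98,DFZ06} or with the Ahlswede--K\"orner lemma
\cite{MMRV}; see \cite{Csirmaz} for a survey. Kaced \cite{Kaced} turned each
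lemma into a rule that takes an inequality from a pool and returns a
stronger one, and showed that the two rules are equivalent modulo Chan's
balancing operation \cite{Chan}. The starting pool is a parameter of his
proof systems. It normally consists of the Shannon-type inequalities.

Dimensions of subspaces obey more inequalities than entropies do. On four
variables one has to add Ingleton's inequality \cite{Ingleton,HRSV}, and on
five variables the 24 inequalities of Dougherty, Freiling and Zeger
\cite{DFZ09}. Kinser \cite{Kinser} gave one new inequality for every number
of variables. All of these follow from a third technique, which introduces
the intersection of two subspaces as a \emph{common information}.

Kaced's rules are sound for subspaces, so nothing prevents us from putting
Ingleton's inequality in the pool. The rules do add to it: the dual of the
tic-tac-toe matroid satisfies Ingleton's inequality, yet the
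Ahlswede--K\"orner lemma excludes it \cite{BFP}. They also turn the
three-variable basic inequality into infinitely many independent ones
\cite{Matus}. This suggests the following question.
\begin{quote}
\emph{Do the two rules derive the inequalities proven by common information
from Ingleton's inequality, or at least from finitely many rank
inequalities?}
\end{quote}

We show that they do not. For every $n\ge5$, Kinser's $n$-variable
inequality has no finite derivation from the pool of \emph{all}
$(n-1)$-variable rank inequalities over a given field
(Theorem~\ref{theo:main}), although one common information proves it.

The usual way of showing that an inequality is unprovable is to exhibit a
distribution violating it. Here we would need a distribution whose iterated
copies all satisfy the pool, and we prove that on finite alphabets there is
none (Theorem~\ref{theo:distr}). We use instead a combinatorial technique,
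based on retractions of a finite lattice, which gives one explicit
counterexample for each depth of derivation.

The closest earlier result is that Kinser's inequality does not follow from
inequalities in fewer variables when no inference rule is available
\cite{Kinser}; a similar family is treated in \cite{DFZ09}. Our construction
starts from Kinser's polymatroid. It is also known that a common information
provides an Ahlswede--K\"orner extension \cite{FKMP}, and that some rank
inequalities do not follow from common informations \cite{Berczi}. We know
of no earlier result on the iterated copy lemma applied to the full pool of
rank inequalities in a given number of variables.

Section~\ref{sec:rank} recalls Kinser's inequalities and
Section~\ref{sec:rules} the proof systems. The retraction technique is
presented in Section~\ref{sec:retr} and applied in
Section~\ref{sec:comparison}. Section~\ref{sec:distr} deals with
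distributions.

\subsection{Preliminaries}

Unions of sets of variables are written by juxtaposition. An
\emph{inequality} on a finite set $V$ of variables is a linear form
\[
F=\sum_{\varnothing\ne S\subseteq V}c_S\,H(S),
\]
read as $F\ge0$. Its value at a set function $h$ with $h(\varnothing)=0$ is
denoted by $F[h]$. For $z\in V$, let $r_z$ be the sum of the $c_S$ with
$z\in S$. The inequality is \emph{balanced} if all the $r_z$ vanish.

We fix an arbitrary field $\F$. A set function $h$ is \emph{linear} if there
are subspaces $(W_v)_{v\in V}$ of a finite-dimensional $\F$-vector space
with $h(S)=\dim\sum_{v\in S}W_v$. A \emph{rank inequality} is an inequality
that holds for all linear functions. We denote by $\mathcal P_k$ the set of
rank inequalities in at most $k$ variables, including those that depend on
the characteristic of $\F$.

\section{Kinser's Inequalities}
\label{sec:rank}

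\begin{definition}
A \emph{common information} of $X$ and $Y$ is a variable $W$ such that
\[H(W|X)=H(W|Y)=I(X\lon Y|W)=0.\]
\end{definition}

Two subspaces always have one, their intersection. Two random variables
usually do not \cite{GK}.

\begin{proposition}[Kinser \cite{Kinser}, see also \cite{DFZ09}]
\label{prop:kinser}
Let $n\ge4$ and $m=n-2$. If $A$ and $B_1$ have a common information, then
the $n$ variables $A,E,B_1,\dots,B_m$ satisfy
\begin{multline*}
I(A\lon B_1)\le\sum_{i=1}^{m-1}I(A\lon B_i|B_{i+1})\\
+I(B_1\lon B_m|E)+I(A\lon E).
\end{multline*}
In particular, this is a rank inequality over every field.
\end{proposition}
\begin{IEEEproof}
Let $W$ be the common information, so that $H(W)=I(A\lon B_1)$. The
Shannon-type inequality
\[H(W|Z)\le H(W|X)+H(W|Y)+I(X\lon Y|Z)\]
has the instances
\begin{align*}
H(W|B_{i+1})&\le H(W|B_i)+I(A\lon B_i|B_{i+1}),\\
H(W|E)&\le H(W|B_m)+I(B_1\lon B_m|E),\\
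H(W)&\le H(W|E)+I(A\lon E).
\end{align*}
Their sum is the claim.
\end{IEEEproof}

We write $\Kin_n$ for the right-hand side minus the left-hand side.
Expanding it gives
\begin{align}
\Kin_n={}&\sum_{i=1}^{m}\bigl[H(AB_i)-H(B_i)\bigr]\notag\\
&+\sum_{i=1}^{m-1}\bigl[H(B_iB_{i+1})-H(AB_iB_{i+1})\bigr]\notag\\
&+H(EB_1)+H(EB_m)\notag\\
&-H(AE)-H(EB_1B_m).
\label{eq:kinser}
\end{align}
Up to the names of the variables, $\Kin_4$ is Ingleton's inequality and
$\Kin_5$ is the first of the 24 inequalities of \cite{DFZ09}.

\section{Rules and Proof Systems}
\label{sec:rules}

Since our main result is negative, we state the rules of \cite{Kaced} in a
generous form. In the first one, $X,Y,Z$ are disjoint \emph{sets} of
variables, whereas $Z$ is a single variable in \cite{Kaced}.

\begin{mdframed}[frametitle={Rule ZY},frametitlerule=true,
  backgroundcolor=gray!10,nobreak=true]
From an inequality of the form
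\[f(X,Y)+f'(Y,Z)+\alpha I(X\lon Z|Y)\ge0,\]
where $\alpha\ge0$, infer $f(X,Y)+f'(Y,Z)\ge0$.
\end{mdframed}

\begin{mdframed}[frametitle={Balancing},frametitlerule=true,
  backgroundcolor=gray!10,nobreak=true]
From an inequality $F\ge0$ on $V$ and a variable $z\in V$, infer
$F-r_zH(z|V\setminus z)\ge0$.
\end{mdframed}

Kaced's \textsc{Rule~MMRV}, which expresses the Ahlswede--K\"orner lemma,
subtracts $r_zH(z|Y)$ from an inequality $f(X,Y)+f'(Y,z)$. It amounts to
balancing for $z$ and then applying \textsc{Rule~ZY}
\cite[Theorem~4]{Kaced}, so we need not list it.

\begin{definition}
An inequality is \emph{provable} from a pool $\mathcal P$ if it is obtained
from members of $\mathcal P$ by finitely many steps of the following kinds:
\begin{enumerate}
\item a non-negative linear combination;
\item a substitution, which replaces each variable by a group of variables
from an arbitrary finite set (groups may overlap or be empty);
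\item balancing;
\item \textsc{Rule~ZY}.
\end{enumerate}
The \emph{depth} of a derivation is the largest number of steps of the last
kind along one of its branches.
\end{definition}

The number of variables in intermediate inequalities is not restricted. In
particular, members of the pool may be applied to groups of auxiliary
variables.

\begin{remark}
This covers the usual linear-programming proofs by the copy lemma (compare
\cite{Kaced,Li}). Such a proof adjoins to $V$ a copy $Z'$ of a tuple $Z$
over $Y$. It then finds an available inequality that differs from the goal
by multiples of $I(Z'\lon V\setminus Y|Y)$ and of the forms
$H(Y_JZ'_I)-H(Y_JZ_I)$. After adding a basic inequality if necessary, this
is a premise of \textsc{Rule~ZY}. Applying the rule and substituting $Z$ for
$Z'$ gives the goal. Several copies are eliminated in reverse order.
\end{remark}

\begin{proposition}[Soundness]\label{prop:sound}
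Every inequality provable from a pool of rank inequalities is a rank
inequality.
\end{proposition}
\begin{IEEEproof}
Only the two rules need an argument. For \textsc{Rule~ZY}, glue the span of
$XY$ and a disjoint copy of the span of $YZ$ along the span of $Y$. This
preserves $f$ and $f'$ and makes $I(X\lon Z|Y)$ vanish. For balancing,
intersect $W_z$ with the sum of the other subspaces. By the modular law,
this subtracts $H(z|V\setminus z)$ from every term containing $z$.
\end{IEEEproof}

\section{A Technique for Unprovability}
\label{sec:retr}

Let $L$ be a finite lattice with bottom $\bot$ and top $\top$, and write
$\dn T$ for the set of elements less than or equal to $T$. A function
$k\colon L\to\mathbb R$ with $k(\bot)=0$ and an \emph{assignment}
$\rho\colon V\to L$ define the set function
\[
k_\rho(S)=k\Bigl(\bigvee_{v\in S}\rho(v)\Bigr).
\]

\begin{definition}
A \emph{retraction onto} $T\in L$ is a map $\varphi\colon L\to\dn T$ that
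preserves joins and fixes each element of $\dn T$.
\end{definition}

Retractions imitate the copy lemma. If $T$ is the join of the values of $Y$,
then retracting the values of $Z$ onto $T$ makes $I(X\lon Z|Y)$ vanish. This
damages $f'(Y,Z)$, and the next lemma keeps track of the damage.

\begin{lemma}[Retraction Lemma]\label{lemma:retr}
Let $\mathcal P$ be a pool of rank inequalities, and let
$g\colon L\to\mathbb R$ with $g(\bot)=0$ satisfy:
\begin{enumerate}
\item[(i)] $F[g_\rho]\ge0$ for all $F\in\mathcal P$ and all assignments
$\rho$;
\item[(ii)] $g_\rho$ is linear whenever $\rho$ takes its values in
$\dn T\cup\{C\}$ for some $T\ne\top$ and some $C\in L$.
\end{enumerate}
Choose a retraction $\varphi_T$ onto each $T\ne\top$. Let $\mathcal S$ be
the finite set of maps that are compositions of one or more of the
$\varphi_T$, and put
\[s=|\mathcal S|,\qquad \Phi=\sum_{\psi\in\mathcal S}g\circ\psi.\]
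If $F$ is provable from $\mathcal P$ in depth at most $d$, then for every
assignment $\rho$,
\begin{equation}
F[g_\rho]+(s+2)^d\,F[\Phi_\rho]\ge0.
\label{eq:inv}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Each $\psi\in\mathcal S$ preserves joins and $\bot$, so
$\Phi_\rho=\sum_\psi g_{\psi\rho}$. The image of $\psi$ lies in some $\dn T$
with $T\ne\top$, so $g_{\psi\rho}$ is linear by (ii). By
Proposition~\ref{prop:sound}, every provable $F$ satisfies
\begin{equation}
0\le F[g_{\psi\rho}]\le F[\Phi_\rho]\qquad(\psi\in\mathcal S).
\label{eq:dom}
\end{equation}
In particular, \eqref{eq:inv} remains true when $d$ increases.

We argue by induction on the derivation. Members of the pool satisfy
\eqref{eq:inv} by (i) and \eqref{eq:dom}. Non-negative combinations preserve
it. So do substitutions, because evaluating a substituted inequality amounts
to assigning to each old variable the join of the values of its group.

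\medskip\noindent
\emph{Balancing.} Let $F$ be obtained by balancing for $z$, and let $T$ be
the join of the $\rho(v)$ with $v\ne z$. If $T=\top$, then
$H(z|V\setminus z)$ vanishes at $g_\rho$ and at $\Phi_\rho$, and the
induction hypothesis applies. Otherwise $g_\rho$ is linear by (ii), and both
terms of \eqref{eq:inv} are non-negative by Proposition~\ref{prop:sound}.

\medskip\noindent
\textsc{Rule~ZY.} Let $F=f+f'$ be inferred from
$G=F+\alpha I(X\lon Z|Y)$, which has depth at most $d$. Let $T$ be the join
of the values of $\rho$ on $Y$. If $T=\top$, then $I(X\lon Z|Y)$ vanishes at
$g_\rho$ and at $\Phi_\rho$, and we are done. Otherwise let
$\varphi=\varphi_T$, and note that $\varphi\rho=\rho$ on $Y$. Define two
assignments:
\begin{align*}
\rho_1&=\rho\text{ on }XY, & \rho_1&=\varphi\rho\text{ on }Z,\\
\rho_2&=\rho\text{ on }YZ, & \rho_2&=\varphi\rho\text{ on }X.
\end{align*}
Put $c=(s+2)^d$ and $k=g+c\Phi$. In each assignment one side lies below $T$,
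so $I(X\lon Z|Y)$ vanishes at $k_{\rho_1}$ and at $k_{\rho_2}$. By the
induction hypothesis,
\begin{align*}
0&\le G[k_{\rho_1}]+G[k_{\rho_2}]\\
&=f[k_\rho]+f'[k_{\varphi\rho}]+f[k_{\varphi\rho}]+f'[k_\rho]\\
&=F[k_\rho]+F[k_{\varphi\rho}].
\end{align*}
Since $\varphi$ and all the $\psi\varphi$ belong to $\mathcal S$,
\eqref{eq:dom} gives
\[
F[k_{\varphi\rho}]=F[g_{\varphi\rho}]
+c\sum_{\psi\in\mathcal S}F[g_{\psi\varphi\rho}]
\le(1+cs)F[\Phi_\rho].
\]
Hence $F[g_\rho]+(c+1+cs)F[\Phi_\rho]\ge0$, and
$c+1+cs\le(s+2)^{d+1}$.
\end{IEEEproof}

Thus an inequality that is negative at $g_\rho$ and vanishes at $\Phi_\rho$
is unprovable. Adding a large multiple of a point where an inequality is
tight is an idea familiar from essentially conditional inequalities
\cite{KR}. The work lies in finding retractions all of whose compositions
keep the inequality tight.

\section{Comparison of Proof Systems}
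\label{sec:comparison}

\begin{theorem}\label{theo:main}
For every $n\ge5$ and every field $\F$, Kinser's inequality $\Kin_n$ is not
provable from $\mathcal P_{n-1}$.

More precisely, there is a constant $\beta>1$, depending only on $n$, with
the following property. If $F$ is an inequality on the variables of
$\Kin_n$ that is provable from $\mathcal P_{n-1}$ in depth $d$, then the
absolute values of the coefficients of $F-\Kin_n$ sum to at least
$\beta^{-d-1}/n$.
\end{theorem}

The proof occupies this section. Fix $n\ge5$ and $m=n-2\ge3$.

\subsection{The Lattice}

Write $B_0=E$, and $B_J=\{B_j:j\in J\}$ for an interval of integers $J$. Add
one more symbol $U$ to the $n$ variables. The following sets are called
\emph{closed}:
\begin{enumerate}
\item[(a)] $UB_J$, where $J\subseteq[0,m-1]$ is an interval other than
$\{0\}$, possibly empty;
\item[(b)] $AUB_J$ for the same intervals, except $J=[0,m-1]$;
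\item[(c)] $\varnothing$, $A$, $E$, $B_m$, $AB_m$, $EB_m$, $UB_{m-1}B_m$;
\item[(d)] the set $\top$ of all $n+1$ symbols.
\end{enumerate}
This family is stable under intersection. Indeed, two of the allowed
intervals that contain $0$ both contain $1$. A set from (c) meets a set from
(a) or (b) in $\varnothing$, $A$, $E$, $U$ or $UB_{m-1}$, and two sets from
(c) meet in a set from (c). The closed sets therefore form a lattice $L$,
with $C\vee C'=\cl(C\cup C')$, where $\cl$ gives the least closed superset.

The \emph{vertices} of $L$ are the closures of the $n$ variables:
\[A,\quad E,\quad UB_1,\ \dots,\ UB_{m-1},\quad B_m.\]
The \emph{edges} are the closures of the positive terms of
\eqref{eq:kinser}: the sets $\cl(AB_i)$ for $1\le i\le m$, the sets
$UB_iB_{i+1}$ for $0\le i<m$, and $EB_m$. Define $g=n-\gamma$, where
\[
\gamma(C)=\begin{cases}
m+2 & \text{if }C=\varnothing,\\
m+1 & \text{if }C=U,\\
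m & \text{if }C=A,\\
m-1 & \text{if }C=AU,\\
2 & \text{if $C$ is a vertex other than $A$},\\
1 & \text{if $C$ is an edge},\\
0 & \text{otherwise.}
\end{cases}
\]
Note that $\gamma(C)>0$ exactly when $C$ is contained in an edge. Let
$\rho_0$ assign to each of the $n$ variables its closure. Then $g_{\rho_0}$
is Kinser's polymatroid, and the next lemma adapts his argument
\cite{Kinser} to our larger lattice.

\begin{lemma}\label{lemma:local}
If some vertex $P$ is not a value of the assignment $\rho$, then $g_\rho$ is
linear.
\end{lemma}
\begin{IEEEproof}
Let $t_0,\dots,t_m,w$ be a basis of $\F^n$. For $1\le i\le m$ put
\[
a_i=\begin{cases}t_i-t_{i-1}+w&\text{if }P=\cl(B_i),\\
t_i-t_{i-1}&\text{otherwise.}\end{cases}
\]
Attach to each closed set $C$ a subspace $\Lambda(C)$ of dimension
$\gamma(C)$ as follows:
\begin{align*}
\Lambda(\varnothing)&=\F^n,\\
\Lambda(U)&=\langle t_0,\dots,t_{m-1},w\rangle,\\
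\Lambda(A)&=\langle a_1,\dots,a_m\rangle,\\
\Lambda(AU)&=\langle a_1,\dots,a_{m-1}\rangle,\\
\Lambda(E)&=\langle t_0,t_m\rangle,\\
\Lambda(\cl(B_i))&=\langle t_{i-1},t_i\rangle &&(1\le i\le m),\\
\Lambda(\cl(AB_i))&=\langle a_i\rangle &&(1\le i\le m),\\
\Lambda(UB_iB_{i+1})&=\langle t_i\rangle &&(0\le i<m),\\
\Lambda(EB_m)&=\langle t_m\rangle,
\end{align*}
and $\Lambda(C)=0$ for all other $C$. We claim that
\begin{equation}
\Lambda(C\vee C')=\Lambda(C)\cap\Lambda(C')\qquad(C,C'\ne P).
\label{eq:meet}
\end{equation}

The $t$-coordinates of every vector of $\Lambda(A)$ sum to zero. With this
in mind, one reads from the list that $\Lambda$ reverses inclusions on
$L\setminus\{P\}$, and that for $C\ne P$ the line of an edge lies in
$\Lambda(C)$ only if that edge contains $C$. This proves \eqref{eq:meet}
when $C$ and $C'$ are comparable or one of them has $\gamma\le1$. The other
pairs are as follows.
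\begin{itemize}
\item $\Lambda(U)$ meets $\Lambda(A)$, $\Lambda(E)$ and $\Lambda(B_m)$ in
$\Lambda(AU)$, $\langle t_0\rangle$ and $\langle t_{m-1}\rangle$. The joins
are $AU$, $UB_0B_1$ and $UB_{m-1}B_m$.
\item The planes of $E,\cl(B_1),\dots,\cl(B_m)$ form a cycle. Neighbours
meet in the line of their edge, and other pairs meet in $0$.
\item If $1\le i\le m$ and $\cl(B_i)\ne P$, then $\Lambda(\cl(B_i))$ meets
$\Lambda(A)$ in $\langle a_i\rangle$. It meets $\Lambda(AU)$ in
$\langle a_i\rangle$ if $i<m$, and in $0$ if $i=m$.
\item A vector of $\Lambda(A)\cap\Lambda(E)$ is a multiple of $t_m-t_0$.
Hence $\Lambda(AU)\cap\Lambda(E)=0$. If $P\notin\{A,E\}$, the only
combination of the $a_i$ with the same $t$-coordinates as $t_m-t_0$ is
$\sum_ia_i=t_m-t_0+w$, so $\Lambda(A)\cap\Lambda(E)=0$ as well.
\end{itemize}
This proves \eqref{eq:meet}. No vertex is a join of smaller elements, so no
join of values of $\rho$ equals $P$. The annihilators
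$W_v=\Lambda(\rho(v))^\perp$ therefore have rank function $g_\rho$.
\end{IEEEproof}

Lemma~\ref{lemma:local} gives both hypotheses of Lemma~\ref{lemma:retr} for
the pool $\mathcal P_{n-1}$. For (i), an assignment of at most $n-1$
variables misses a vertex. For (ii), every closed set $T\ne\top$ omits at
least two of the $n$ variables, so $\dn T\cup\{C\}$ misses a vertex.

\subsection{The Retractions}

For each closed set $T\ne\top$ we choose a set $D$ of symbols outside $T$
and a closed set $K\subseteq T$:
\[
\begin{array}{c|l|l|l}
 & T & D & K\\\hline
1& AUB_{[j,i]},\ 1\le j\le i & B_{[0,j-1]} & UB_j\\
2& AB_m & E & B_m\\
3& UB_J\text{ of type (a)} & A & U\\
4& EB_m & A & B_m\\
5& UB_{m-1}B_m & A & \varnothing
\end{array}
\]
The remaining sets $T$ are $\varnothing$, $A$, $E$, $B_m$, $AU$ and the
$AUB_{[0,i]}$. For these we take $D=K=\varnothing$.

We keep the symbols of $T$, send those of $D$ to $K$, and send all others to
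$T$. That is, for a symbol $v$ and a closed set $C$, we put
\[
\theta(v)=\begin{cases}\cl(v)&\text{if }v\in T,\\K&\text{if }v\in D,\\
T&\text{otherwise,}\end{cases}
\qquad
\varphi_T(C)=\bigvee_{v\in C}\theta(v).
\]
It is convenient to work with the preimage
$\varphi_T^*(C)=\{v:\theta(v)\subseteq C\}$. Explicitly,
\begin{equation}
\varphi_T^*(C)=\begin{cases}
\top&\text{if }T\subseteq C,\\
(C\cap T)\cup D&\text{if }K\subseteq C,\ T\not\subseteq C,\\
C\cap T&\text{otherwise.}
\end{cases}
\label{eq:adjoint}
\end{equation}

\begin{lemma}
The sets $\varphi_T^*(C)$ are closed, and $\varphi_T$ is a retraction onto
$T$.
\end{lemma}
\begin{IEEEproof}
We must check that $C'\cup D$ is closed for every closed $C'$ with
$K\subseteq C'\subsetneq T$.
\begin{itemize}
\item In row 1 we obtain $UB_{[0,l]}$ with $j\le l\le i$, or $AUB_{[0,l]}$
with $j\le l<i\le m-1$.
\item In rows 2 and 4 we obtain $EB_m$ and $AB_m$.
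\item In row 3 we obtain $AUB_{J'}$ for an allowed interval $J'\subsetneq J$.
\item In row 5 we obtain $A$, $AU$, $AUB_{m-1}$ or $AB_m$.
\end{itemize}
All these sets are closed. By construction, closed sets satisfy
\begin{equation}
\varphi_T(C')\subseteq C\iff C'\subseteq\varphi_T^*(C).
\label{eq:galois}
\end{equation}
As $\varphi_T^*(C)$ is closed, it contains a join exactly when it contains
both of its terms. Hence $\varphi_T$ preserves joins. It clearly takes its
values in $\dn T$ and fixes each element of $\dn T$.
\end{IEEEproof}

For $\psi=\varphi_{T_1}\cdots\varphi_{T_r}$ put
$\psi^*=\varphi_{T_r}^*\cdots\varphi_{T_1}^*$. The map $\psi^*$ is monotone,
and \eqref{eq:galois} also holds for the pair $\psi,\psi^*$.

\subsection{Evaluating Kinser's Inequality}

Call a closed set \emph{loose} if it contains one of $B_1,\dots,B_m$ but
neither $A$ nor $E$. Its \emph{first variable} is the $B_i$ of least index
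in it.

\begin{lemma}\label{lemma:loose}
If $\varphi_T^*(C)$ is loose, then $C$ is loose. Moreover, the two sets have
the same first variable, and this variable belongs to $T$.
\end{lemma}
\begin{IEEEproof}
Every set $D$ in the table contains $A$ or $E$. By \eqref{eq:adjoint},
$\varphi_T^*(C)$ thus equals $C\cap T$. It is a loose proper subset of $T$,
and if $T$ appears in the table it does not contain $K$.

In rows 2 to 5, every loose subset of $T$ contains $K$. The sets
$\varnothing$, $A$, $E$, $B_m$ and $AU$ have no loose proper subset. So
$T=AUB_{[j,i]}$ with $0\le j\le i\le m-1$. We have $A\notin C$ because
$C\cap T$ is loose. We also have $B_j\notin C$, for the same reason if
$j=0$, and because $K=\cl(B_j)$ if $j\ge1$.

Now $C$ contains some $B_l$ with $j<l\le i$, but neither $A$ nor $B_j$. By
the list of closed sets, $C=UB_J$ for an interval $J\subseteq[j+1,m]$. So
$C$ is loose. The least element of $J$ is at most $l$, so the first variable
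of $C$ lies in $T$.
\end{IEEEproof}

\begin{lemma}\label{lemma:tight}
We have $\Kin_n[g_{\rho_0}]=-1$, and $\Kin_n[g_{\psi\rho_0}]=0$ for every
$\psi\in\mathcal S$.
\end{lemma}
\begin{IEEEproof}
For a closed set $C$, let $\tau(C)$ be the number of negative terms of
\eqref{eq:kinser} contained in $C$, minus the number of positive terms
contained in $C$. We first show that
\begin{equation}
\tau(C)=\begin{cases}1&\text{if $C$ is loose,}\\0&\text{otherwise.}\end{cases}
\label{eq:tau}
\end{equation}
There are $2m+1$ terms of each sign, so $\tau(\top)=0$. A closed set with
none of $B_1,\dots,B_m$ contains no term at all. Any other $C$ contains a
run of $l\ge1$ consecutive variables among $B_1,\dots,B_m$, and no others
among them. The terms $B_i$ and $B_iB_{i+1}$ contribute $l-(l-1)=1$. If
$A\in C$, the terms $AB_i$ and $AB_iB_{i+1}$ contribute $-1$. If $E\in C$,
then $C$ contains exactly one of $B_1$ and $B_m$, which contributes $-1$. If
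$C$ contains both $A$ and $E$, the term $AE$ contributes $1$. This proves
\eqref{eq:tau}.

By M\"obius inversion, write $\gamma(C')=\sum_{C\supseteq C'}\mu(C)$, the
sum being over closed sets. Then $\mu$ vanishes wherever $\gamma$ does, and
$\mu=1$ on edges. For $1\le i\le m$, the vertex $\cl(B_i)$ lies below
exactly three edges, so $\mu(\cl(B_i))=2-3=-1$.

Let $\psi$ be the identity or a member of $\mathcal S$. The coefficients of
$\Kin_n$ sum to zero, and a term $S$ satisfies $\psi(\cl S)\subseteq C$
exactly when $S\subseteq\psi^*(C)$. Therefore
\[
\Kin_n[g_{\psi\rho_0}]=\sum_{C\in L}\mu(C)\,\tau(\psi^*(C)).
\]
By \eqref{eq:tau} and Lemma~\ref{lemma:loose}, only loose sets $C$
contribute. The sum is thus
\begin{equation}
\sum_{i=1}^{m-1}\tau\bigl(\psi^*(UB_iB_{i+1})\bigr)
-\sum_{i=1}^{m}\tau\bigl(\psi^*(\cl(B_i))\bigr).
\label{eq:count}
\end{equation}
For the identity it equals $(m-1)-m=-1$.

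Now let $\psi=\varphi_{T_1}\cdots\varphi_{T_r}$, and suppose that
$\psi^*(UB_iB_{i+1})$ is loose. Applying Lemma~\ref{lemma:loose} repeatedly
shows that $B_i$ belongs to each of $T_1,\dots,T_r$. So $\psi$ fixes
$\cl(B_i)$, and
\[
\cl(B_i)\subseteq\psi^*(\cl(B_i))\subseteq\psi^*(UB_iB_{i+1}).
\]
The middle set is then loose as well. Hence \eqref{eq:count} is at most $0$.
It is at least $0$ by Proposition~\ref{prop:kinser}, since $g_{\psi\rho_0}$
is linear.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{theo:main}]
Put $\beta=s+2$ and
\[h_d=g_{\rho_0}+\beta^d\,\Phi_{\rho_0}.\]
If $F$ is provable from $\mathcal P_{n-1}$ in depth $d$, then $F[h_d]\ge0$
by Lemma~\ref{lemma:retr}. On the other hand, $\Kin_n[h_d]=-1$ by
Lemma~\ref{lemma:tight}. So $(F-\Kin_n)[h_d]\ge1$. All values of $h_d$ lie
between $0$ and $n(1+s\beta^d)\le n\beta^{d+1}$, which gives the stated
bound.
\end{IEEEproof}

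\begin{corollary}
Over any field:
\begin{itemize}
\item The five-variable rank inequality $\Kin_5$ is not provable from the
basic inequality and Ingleton's inequality.
\item For every $k\ge4$, strictly more inequalities are provable from
$\mathcal P_{k+1}$ than from $\mathcal P_k$.
\item No pool of rank inequalities in a bounded number of variables, and in
particular no finite one, proves all the inequalities that follow from a
single common information.
\end{itemize}
\end{corollary}
\begin{IEEEproof}
Combine Theorem~\ref{theo:main} with Proposition~\ref{prop:kinser}.
\end{IEEEproof}

\section{Copies of Distributions}
\label{sec:distr}

The rules use only the entropy identities satisfied by a copy. We now show
that the copies themselves carry enough information to pass from Ingleton's
inequality to Kinser's.

A \emph{copy} of a tuple $Z$ over a tuple $Y$ is a new tuple drawn from the
conditional law of $Z$ given $Y$, independently of all earlier variables
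given $Y$. An \emph{iterated copy} of a distribution is obtained by
adjoining finitely many copies in succession.

\begin{theorem}\label{theo:distr}
Consider finitely many random variables with finite alphabets. Suppose that
Ingleton's inequality holds for every four groups of variables in every
iterated copy of their distribution. Then every two groups of the original
variables have a common information. Consequently, $\Kin_n\ge0$ holds for
every $n\ge4$ and every choice of $n$ groups.
\end{theorem}

We use the lattice local limit theorem \cite[\S22]{BR}. Let $\Sigma_N$ be a
sum of $N$ i.i.d.\ finitely supported vectors in $\mathbb Z^k$ with
covariance matrix $R$, and assume that the differences of their values
generate $\mathbb Z^k$. Add to $\Sigma_N$ an independent uniform point of
the unit cube, centre the result and divide by $\sqrt N$. The theorem says
that the resulting densities converge uniformly to the normal density with
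covariance $R$. These densities and their second moments are bounded, so
the differential entropies converge too. Thus
\begin{equation}
H(\Sigma_N)=\tfrac12\log\det(2\pi eNR)+o(1).
\label{eq:llt}
\end{equation}

The proof reproduces, inside an iterated copy, a Gaussian violation of
Ingleton's inequality of the kind found in \cite{SH}. The use of many copies
to isolate a piece of information is familiar from \cite{Matus,MR}.

\begin{IEEEproof}[Proof of Theorem~\ref{theo:distr}]
Suppose that two groups $\Theta$ and $Q$ have no common information. Their
joint probability matrix splits into blocks, one for each connected
component of its support. Some block has rank at least two, for otherwise
the block would be a common information.

We may assume that all entries within the blocks are positive. To see this,
copy the two groups alternately over each other, forming a Markov chain
$Q,\Theta,Q',\Theta',\dots,\Theta^{(t)}$. If $M$ is the matrix with entries
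$p(\theta,q)/\sqrt{p(\theta)p(q)}$, the corresponding matrix of
$(\Theta^{(t)},Q)$ is $(MM^{\mathsf T})^tM$. It has the same blocks with the
same ranks, and these blocks are positive for large $t$. Replace $\Theta$ by
$\Theta^{(t)}$.

Let $Q_1,Q_2,\dots$ be copies of $Q$ over $\Theta$. Fix a value $\theta_0$
in each block, and for $q$ in that block let
\[
\lambda(q)=\Bigl(\log\frac{p(q|\theta)}{p(q|\theta_0)}\Bigr)_\theta,
\]
where $\theta$ ranges over the block. Take finite non-empty index sets
$J_1,\dots,J_4$, and let $S_i$ consist of the block and of the sum
$\sum_{j\in J_i}\lambda(Q_j)$. By Bayes' rule, $S_i$ and the conditional law
of $\Theta$ given $(Q_j)_{j\in J_i}$ determine each other.

We claim that $S_1,\dots,S_4$ satisfy Ingleton's inequality conditionally on
$\Theta$. Let $O_i$ consist of $r$ copies of $\Theta$ over
$(Q_j)_{j\in J_i}$. Take $k$ copies of the quadruple $(O_1,\dots,O_4)$ over
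$\Theta$ and group them by their index $i$. For $I\subseteq\{1,2,3,4\}$, the
groups indexed by $I$ have joint entropy $kH(O_I|\Theta)+O(1)$. Letting
$k\to\infty$ shows that the $O_i$ satisfy the conditional inequality.

The $O_i$ are obtained from the $S_i$ through independent channels, and
$H(S_i|O_i)\to0$ as $r\to\infty$ by the law of large numbers. So
\[
H(O_I|\Theta)=H(S_I|\Theta)+\sum_{i\in I}H(O_i|S_i)+o(1).
\]
The sums cancel because Ingleton's inequality is balanced, and the claim
follows.

Now choose four sets, no three of which meet, whose intersection sizes are
given by the matrix
\[
G=\begin{pmatrix}9&1&3&3\\1&9&3&3\\3&3&9&0\\3&3&0&9\end{pmatrix}.
\]
Each of them has an element that lies in no other. Let $J_1,\dots,J_4$
consist of $N$ disjoint repetitions of this pattern.

Condition on $\Theta=\theta$. The vectors $\lambda(Q_j)$ are then i.i.d.,
and the differences of their values generate a free abelian group of some
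rank $\delta$. We have $\delta\ge1$ if the block of $\theta$ has rank at
least two. If $\delta=0$, the $S_i$ are constant. Otherwise, after a
translation, we view the $\lambda(Q_j)$ as vectors in $\mathbb Z^\delta$
with a non-singular covariance matrix $\Gamma$.

Then $S_I$ is a sum of $N$ i.i.d.\ vectors with covariance
$G_I\otimes\Gamma$, where $G_I$ is the principal submatrix of $G$. Since
each set has a private element, the differences of their values generate
$\mathbb Z^{\delta|I|}$. By \eqref{eq:llt},
\[
H(S_I|\Theta=\theta)=\tfrac\delta2\log\det G_I+|I|\,b_N+o(1),
\]
where $b_N$ does not depend on $I$. The relevant minors are
\begin{gather*}
\det G_{12}=80,\qquad\det G_{34}=81,\\
\det G_{13}=\det G_{14}=\det G_{23}=\det G_{24}=72,\\
\det G_{123}=\det G_{124}=576=72^2/9.
\end{gather*}
Given $\Theta=\theta$, the quantities $I(S_1\lon S_2|S_3)$,
$I(S_1\lon S_2|S_4)$ and $I(S_3\lon S_4)$ therefore tend to $0$, while
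$I(S_1\lon S_2)$ tends to $\frac\delta2\log\frac{81}{80}$. Ingleton's
inequality bounds the last quantity by the sum of the first three. Averaging
over $\theta$ contradicts the claim for large $N$.

The last assertion of the theorem follows from
Proposition~\ref{prop:kinser}.
\end{IEEEproof}

\section{Conclusion}

A prover for linear rank inequalities cannot trade common information for
the copy lemma and a stored list of known inequalities. Even the complete
list for $n-1$ variables, with any finite number of copy and balancing
steps, misses an $n$-variable inequality that one common information proves.
By Theorem~\ref{theo:distr}, the loss occurs when a copy is described by its
entropies alone.

Our result concerns finite derivations. Theorem~\ref{theo:main} shows that,
for fixed $n$, approximating $\Kin_n$ within $\varepsilon$ requires depth
$\Omega(\log(1/\varepsilon))$. We do not know whether $\Kin_n$ is a limit of
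provable inequalities. Nor have we decided which of the other 23
inequalities of \cite{DFZ09} are provable from Ingleton's. For any given
lattice and retractions, Lemma~\ref{lemma:retr} offers a way of testing
them.

\end{document}
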